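# Relative Accuracy of Surrogate Solutions of Gaussian-Kernel Fredholm Equations on the Cube: Sharp Thresholds for Three Types of Units

Claude

*Autonomous unpublished manuscript*

**Abstract** One-hidden-layer networks are studied as surrogate solutions of the equation $\phi-\lambda T\phi=f$ on the $d$-dimensional unit cube. Here $T$ has the kernel $e^{-b|x-y|^2}$ with $b$ bounded, $0<|\lambda|\|T\|\le 1/2$, and the data range over the unit ball of $\mathcal L^2$. Let $n$ be the number of units needed to reduce the worst-case error of the trivial surrogate $f$ by a fixed factor. It is proven that $\ln n$ has the exact order $db^p\ln(2+1/b)$ whenever $db^p$ is sufficiently large. The exponent is $p=2$ for sigmoidal perceptrons, $p=4$ for Gaussians with the width of the kernel, and $p=8$ for Gaussians with free widths. As $b\to0$ and $db^p\to\infty$, the leading constants in the first two cases are $1/90$ and $1/1620$. The lower bounds allow arbitrary weights, and the third holds even for networks mixing arbitrary square-integrable ridge and radial units.

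**Keywords** Fredholm integral equations · Surrogate solutions · Lower bounds on model complexity · Curse of dimensionality · Perceptrons and radial units

## 1 Introduction

Solutions of integral equations in many variables are expensive to evaluate, so it is useful to know when they can be replaced by small networks. For Fredholm equations $\phi-\lambda T\phi=f$, Gnecco et al. [1] and Kůrková [2] estimated errors of surrogates formed by adding a network with $n$ units to the data $f$. For the kernel $e^{-b|x-y|^2}$ on the unit cube and $|\lambda|<1$, the $\mathcal L^2$-error bound in [2, Corollary 3] is

$$\frac{|\lambda|\,\|f\|_{\mathcal L^1}}{(1-|\lambda|)\sqrt n}\tag{1}$$

for Gaussian units of width $b$, and $2d$ times as much for perceptrons. This suggests that the unit cube is a benign domain, on which the choice of units matters little.

However, for fixed $b$ the norm of $T$ on the cube is exponentially small in $d$. Thus $f$ alone, with no network, satisfies (1) for all square-integrable data with $\|f\|_{\mathcal L^1}$ comparable to $\|f\|_{\mathcal L^2}$, unless $n$ is exponentially large. To see what the network contributes, its error should be compared with the error made without it. This is the normalized error criterion of tractability theory [3]. Under this criterion, (1) yields networks of size $e^{O(db)}$.

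We determine how far this can be improved, for bounded $b$, square-integrable data, and $0<|\lambda|\|T\|\le1/2$. When $db^p$ is large, the exponent $db$ can be replaced by $db^p\ln(2+1/b)$ and by nothing of smaller order. Here $p=2$ for perceptrons, $p=4$ for Gaussians of width $b$, and $p=8$ for Gaussians with free widths. Polynomially many units therefore suffice exactly when $b=O(d^{-1/p})$. For fixed $b$, all three types suffer from the curse of dimensionality, already for $f\equiv1$ and $0<|\lambda|\le1$.

Exponential lower bounds for sums of ridge functions are known from work on depth separation [4, 5, 6]. Closest to ours is the result of Zhu and Ren [7], who treated arbitrary square-integrable ridge units on a cube by a matrix rank test, for a specially constructed oscillating target. Our test for ridge units rests on the same mechanism. Our targets, however, are prescribed by the equation and, for small $b$, are close to Gaussians in each variable. We also cover radial units and obtain matching upper bounds.

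Lower bounds for sums of radial functions on Sobolev classes in fixed dimension were proven by Maiorov [8]. Approximation by sections of a kernel is related to quadrature, for which Hinrichs et al. [9] proved the curse of dimensionality in a class of tensor product spaces. Qualitative properties of Gaussian networks with fixed and variable widths were compared in [10], and tractability of linear approximation in Gaussian kernel spaces was studied in [11].

Section 2 introduces the three types of dictionaries, and Sect. 3 collects properties of the equation. Lower bounds are proven in Sect. 4. In Sect. 5, we match them by upper bounds and compute two leading constants. Consequences and limitations are discussed in Sect. 6.

## 2 Approximation by Networks with Three Types of Units

Let $J=[-\frac12,\frac12]$ and $X=J^d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for Hilbert space and operator norms, and $\Pi_V$ for the orthogonal projection onto $V$. For a multi-index, $|\nu|=\sum_i\nu_i$. For a *dictionary* $G\subset\mathcal L^2(X)$, the set $\operatorname{span}_nG$ consists of all linear combinations of $n$ elements of $G$, and $\|h-\operatorname{span}_nG\|$ is the distance of $h$ from this set.

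A *sigmoidal* is a bounded Borel function $\sigma$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. The dictionaries of *perceptrons* and of *Gaussians of width* $a>0$ are

$$P^\sigma=\{\sigma(v\cdot x+t)\mid v\in\mathbb R^d,\ t\in\mathbb R\},\qquad G_a=\{e^{-a|x-y|^2}\mid y\in X\}.$$

Our lower bounds hold for larger dictionaries, in which each unit has its own Borel activation function $\rho$:

$$\mathcal R_a=\{e^{-a|x|^2}\rho(v\cdot x)\}\cap\mathcal L^2(X),\qquad \mathcal Q=\{\rho(a|x|^2+v\cdot x)\}\cap\mathcal L^2(X).$$

In $\mathcal R_a$, the number $a\ge0$ is fixed while $\rho$ and $v$ vary. In $\mathcal Q$, the number $a\in\mathbb R$ varies too. So $\mathcal Q$ contains all square-integrable ridge and radial units, with arbitrary centers.

Given the width $b$ of the kernel, we say that $G$ is

- of *type 2* if $P^\sigma\subseteq G\subseteq\mathcal R_0$ for some sigmoidal $\sigma$;
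- of *type 4* if $G_b\subseteq G\subseteq\mathcal R_b$;
- of *type 8* if $\bigcup_{a>0}G_a\subseteq G\subseteq\mathcal Q$.

We use the following form of the Maurey–Jones–Barron theorem (see [12]). If $h$ is an integral of elements of $G$ of norm at most $1$ against a signed measure of total variation at most $W$, then $\|h-\operatorname{span}_nG\|\le W/\sqrt n$.

The next proposition converts polynomials to networks. Its first part uses the familiar device of difference quotients (cf. [13]). By $\ell_j$ we denote the orthonormal Legendre polynomials on $J$.

**Proposition 1** *Let $\Gamma$ be a downward closed set of multi-indices with $|\nu|\le k$ for all $\nu\in\Gamma$, and let $h\in\operatorname{span}\{x^\nu\mid\nu\in\Gamma\}$.*

*(i) For $a>0$, the function $e^{-a|x|^2}h$ is in the closure of $\operatorname{span}_{|\Gamma|}G_a$.*

*(ii) For every sigmoidal $\sigma$ and $n\ge1$, $\ \|h-\operatorname{span}_nP^\sigma\|\le3\cdot32^k\sqrt{|\Gamma|/n}\,\|h\|$.*

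**Proof** (i) Replace each $x_i$ in $h$ by $(e^{tx_i}-1)/t$. The result is a combination of the functions $e^{t\nu\cdot x}$, $\nu\in\Gamma$, and tends uniformly to $h$ as $t\to0$. The function $e^{-a|x|^2+t\nu\cdot x}$ is a multiple of the Gaussian with center $t\nu/(2a)$, which lies in $X$ for small $t$.

(ii) By Rodrigues' formula, the absolute values of the coefficients of $\ell_j$ sum to at most $\sqrt{2j+1}\,8^j\le16^j$. Expand $h$ in the products $\prod_i\ell_{\nu_i}(x_i)$, $\nu\in\Gamma$. By the Cauchy–Schwarz inequality, the absolute values of its monomial coefficients sum to at most $16^k\sqrt{|\Gamma|}\|h\|$.

With independent uniform random signs $\epsilon_l$,

$$x_{i_1}\cdots x_{i_j}=\frac1{j!}\,\mathbb E\Big[\epsilon_1\cdots\epsilon_j\Big(\sum_l\epsilon_lx_{i_l}\Big)^j\Big].$$

For $|t|\le j/2$, we have $t^j=(-j/2)^j+\int_{-j/2}^{j/2}js^{j-1}1_{\{t\ge s\}}ds$. So on $X$, each monomial of degree $j$ is an integral of indicators of half-spaces with total weight at most $3(j/2)^j/j!\le3\cdot2^j$. These indicators are $\mathcal L^2$-limits of elements of $P^\sigma$, and the Maurey–Jones–Barron theorem applies. □

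## 3 Fredholm Equations with the Gaussian Kernel

From now on, $B\ge1$ is fixed and $0<b\le B$. Unless stated otherwise, $c,C,c_0,c_1,\dots$ are positive constants depending only on $B$, and $c,C$ may change between occurrences.

We consider the equation

$$\phi-\lambda T\phi=f,\qquad T\phi(x)=\int_Xe^{-b|x-y|^2}\phi(y)\,dy,\qquad0<|\lambda|\|T\|\le\tfrac12,\tag{2}$$

with $f\in\mathcal L^2(X)$. Its *initial error* is $\Delta=\sup_{\|f\|\le1}\|\phi-f\|$. For $0<\varepsilon<1$, the *model complexity* $n_\varepsilon(G)$ is the least $n\ge1$ such that

$$\|\phi-f-\operatorname{span}_nG\|\le\varepsilon\Delta\|f\|\quad\text{for all }f\in\mathcal L^2(X).$$

All parameters of the network may depend on $f$.

Put $\hat T=T/\|T\|$ and $\Lambda=\lambda\|T\|$. The operator $\hat T$ is positive semidefinite, and $\phi-f=\Lambda\hat T(I-\Lambda\hat T)^{-1}f$. Hence $\Delta=|\Lambda|/(1-\Lambda)$. As $\|\phi\|\le2\|f\|$, the function $u=\Lambda\phi$ satisfies

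$$\phi-f=\hat Tu,\qquad\|u\|\le3\Delta\|f\|.\tag{3}$$

We have $T=T_1^{\otimes d}$, where $T_1$ is the operator for $d=1$. Let $\psi_0,\psi_1,\dots$ be an orthonormal basis of eigenfunctions of $T_1$ with eigenvalues $\tau_0\ge\tau_1\ge\dots\ge0$. By Jentzsch's theorem on positive kernels, $\tau_0$ is simple and $\psi:=\psi_0$ can be taken positive. Consequently, $\psi$ is even and depends continuously on $b$ in $\mathcal L^2(J)$.

Put $r_j=\tau_j/\tau_0$ and $\theta=1-e^{-b}$. The products $\Psi_\nu=\bigotimes_i\psi_{\nu_i}$ are eigenfunctions of $\hat T$ with eigenvalues $r_\nu=\prod_ir_{\nu_i}$. For the data $f=\Psi:=\psi^{\otimes d}$, we have $\phi-f=\pm\Delta\Psi$.

**Proposition 2** *(i) $e^{-b}\le\tau_0<1$, $\ r_1\le\theta$, and $\sum_{j\ge1}r_j\le e^b\theta$.*

*(ii) $e^{-b}\le\psi\le e^b$ on $J$, and $-\psi'(s)\ge2be^{-2b}s$ for $0\le s\le\frac12$.*

*(iii) $\psi$ extends to the entire function $\psi(0)e^{-bz^2}M(z)$, where $M(z)=\mathbb E\cosh(2bzY)$ and $Y$ has an even density on $J$ with values in $[e^{-2b},e^{2b}]$.*

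*(iv) For $b\le1$, uniformly for complex $|z|\le2$,*

$$\psi(z)=\psi(0)e^{-a_*z^2}\big(1+\delta z^4+O(b^6)\big),\tag{4}$$

*where $a_*=b-b^2/6+O(b^3)$ lies in $[b/2,b]$ and $\delta=-b^4/180+O(b^5)$.*

**Proof** (i) The kernel $K$ of $T_1$ takes values in $[e^{-b},1]$. So $e^{-b}\le\langle T_11,1\rangle\le\tau_0\le\|K\|_{\mathcal L^2}<1$. Mercer's theorem gives $\sum_j\tau_j=1$, which implies the bound on the sum.

Further,

$$e^{-b}\textstyle\int\psi\le\tau_0\psi(s)\le\int\psi.\tag{5}$$

Thus the Markov kernel $K(s,t)\psi(t)/(\tau_0\psi(s))$ is at least $e^{-b}\psi(t)/\int\psi$, and so it contracts oscillations of functions by the factor $\theta$. Applying this to its nonconstant eigenfunction $\psi_1/\psi$ gives $r_1\le\theta$.

(ii) By (5), ratios of values of $\psi$ are at most $e^b$. The first claim follows because $\|\psi\|=1$.

Nonnegative even functions that are nonincreasing on $[0,\frac12]$ are mixtures of the indicators $1_{[-t,t]}$. The operator $T_1$ preserves this class, since for $s,t\ge0$,

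$$-(T_11_{[-t,t]})'(s)=e^{-b(s-t)^2}-e^{-b(s+t)^2}\ge0.$$

The class contains $\psi$, which is a multiple of $\lim_k\tau_0^{-k}T_1^k1$. In the mixture representing $\psi$, the value $t=\frac12$ has weight $\psi(\frac12)\ge e^{-b}$. For this $t$, the displayed expression is at least $2be^{-b}s$. Now use $\psi=T_1\psi/\tau_0$.

(iii) In the eigenvalue equation, take $Y$ with density proportional to $e^{-bt^2}\psi(t)$.

(iv) Put $a_*=b-2b^2\mathbb EY^2$, which is at least $b/2$. Taylor expansion gives (4) with $\delta=\frac23b^4\big(\mathbb EY^4-3(\mathbb EY^2)^2\big)$. By (iii), $\mathbb EY^2=\frac1{12}+O(b)$ and $\mathbb EY^4=\frac1{80}+O(b)$. □

Formula (4) explains the three exponents. The function $\psi$ differs from a constant by order $b$, from a Gaussian of width $b$ by order $b^2$, and from a Gaussian of width $a_*$ by order $b^4$. The squares of these discrepancies accumulate over the $d$ variables. For a dictionary of type $p$, we write

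$$D=db^p,\qquad L=\ln(2+1/b).$$

## 4 Lower Bounds on Errors of Surrogate Solutions

As output weights are unrestricted, small correlations of a target with individual units do not give a lower bound. We use ranks instead, as in the method of partial derivatives [14] and in [7].

Let $A_0,A_1:\mathcal L^2(J^q)\to\mathbb R^2$ be linear operators with $\|A_0\|^2+\|A_1\|^2\le1$. Select some disjoint blocks of $q$ variables. For a set $S$ of selected blocks, let $A_S$ act as $A_1$ on the blocks in $S$, as $A_0$ on the other selected blocks, and as the identity on the remaining variables.

We call $(A_0,A_1)$ a *test for $G$* if for every selection, every $g\in G$, and every $k$, the vectors $A_Sg$ with $|S|=k$ span a space of dimension at most one. The test *separates* a unit vector $w\in\mathcal L^2(J^q)$ *with parameters* $(\alpha,\beta)$ if

$$A_0w\perp A_1w,\qquad|A_0w|^2=\alpha,\qquad|A_1w|^2=\beta.$$

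Multiplying $A_1$ by a number in $(0,1)$ gives another test, so $\beta$ can be decreased at will.

The decomposition in the next proof is modelled on filtering and concentration of entanglement [15].

**Proposition 3** *Let a test for $G$ separate $w$ with parameters $0<\beta\le\alpha/2$. Let $h=w^{\otimes m}\otimes h'$ up to the order of variables, with $\|h'\|=1$, and let $V$ be the span of $n$ elements of $G$. Then for every real $k_0\ge0$,*

$$\|\Pi_Vh\|^2\le\Pr\{\operatorname{Bin}(m,\beta)<k_0\}+2n(\beta/\alpha)^{k_0}.$$

**Proof** Put $A_2=(I-A_0^*A_0-A_1^*A_1)^{1/2}$. For $S\subseteq S'\subseteq\{1,\dots,m\}$, let $A_{S',S}$ act as $A_1$ on the blocks in $S$, as $A_0$ on those in $S'\setminus S$, as $A_2$ on the other blocks, and as the identity on the variables of $h'$. Expanding the tensor power of $\sum_lA_l^*A_l=I$, we get

$$\sum_{S\subseteq S'}\|A_{S',S}F\|^2=\|F\|^2\quad\text{for all }F\in\mathcal L^2(X).\tag{6}$$

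Fix $S'$ and $k$. The $\binom{|S'|}k$ vectors $A_{S',S}h$ with $|S|=k$ are mutually orthogonal, and each has the squared norm

$$\pi(S',k)=\beta^k\alpha^{|S'|-k}(1-\alpha-\beta)^{m-|S'|}.$$

By the definition of a test, the corresponding vectors $A_{S',S}\Pi_Vh$ lie in one space of dimension at most $n$. By Bessel's inequality, the squared norms of the projections of the vectors $A_{S',S}h$ onto this space sum to at most $n\pi(S',k)$. Hence

$$\sum_{|S|=k}\|A_{S',S}(h-\Pi_Vh)\|^2\ge\pi(S',k)\max\Big\{\tbinom{|S'|}k-n,\,0\Big\}.$$

Summing over $S'$ and $k$, and using (6) for $h$ and for $h-\Pi_Vh$, we obtain

$$\|\Pi_Vh\|^2\le\sum_{S',k}\pi(S',k)\min\Big\{n,\tbinom{|S'|}k\Big\}.$$

The terms with $k<k_0$ contribute at most the stated probability. The others contribute at most $n\sum_{k\ge k_0}(\beta/\alpha)^k\sum_{S'}\pi(S',0)$, and $\sum_{S'}\pi(S',0)=(1-\beta)^m\le1$. □

Our first test covers types 2 and 4. Integration by parts, followed by polynomial approximation of the activation function, is used in the same way in [7, Sect. 2.2]. Put

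$$\omega_2=\tfrac1{180},\qquad\omega_4=\tfrac1{6480}.$$

**Proposition 4** *Let $(p,a)=(2,0)$ or $(4,b)$, and let $0<\gamma<1$. There is a test for $\mathcal R_a$ with $q=1$ which separates $\psi$ with $\alpha\ge c\gamma$ and $\beta\ge c(1-\gamma)b^p$. Moreover, $\beta\sim(1-\gamma)\omega_pb^p$ as $b\to0$.*

**Proof** The functions $\chi_1=\sqrt3(\frac14-s^2)$ and $\chi_2=\sqrt{20}\,s(\frac14-s^2)$ are orthogonal, have norms below $1$, vanish at $\pm\frac12$, and satisfy $-\chi_l'=\ell_l$. Write $\tilde F(s)=e^{a(s^2-1/4)}F(s)$ and define

$$A_0F=\sqrt\gamma\,\big(\langle\tilde F,\chi_l\rangle\big)_{l=1,2},\qquad A_1F=\sqrt{1-\gamma}\,\big(\langle\tilde F,\ell_l\rangle\big)_{l=1,2}.$$

Then $\|A_0\|^2\le\gamma$ and $\|A_1\|^2\le1-\gamma$.

For smooth $F$, we have $\langle\tilde F,\ell_l\rangle=\langle\tilde F',\chi_l\rangle$. So for $g=e^{-a|x|^2}\rho(v\cdot x)$ with a polynomial $\rho$, and for $|S|=k$,

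$$A_Sg=\Big(\frac{1-\gamma}\gamma\Big)^{k/2}\Big(\prod_{i\in S}v_i\Big)A_\emptyset\big[e^{-a|x|^2}\rho^{(k)}(v\cdot x)\big].$$

These vectors are multiples of a single vector. The distribution of $v\cdot x$ has compact support, so polynomials are dense in its $\mathcal L^2$-space. Rank at most one is preserved under limits, and thus we have a test for $\mathcal R_a$.

Since $\tilde\psi$ is even,

$$A_0\psi=\sqrt\gamma\,(\langle\tilde\psi,\chi_1\rangle,0),\qquad A_1\psi=\sqrt{1-\gamma}\,(0,\langle\tilde\psi',\chi_2\rangle).$$

Proposition 2(ii) gives the bound on $\alpha$, and also the bound on $\beta$ for $a=0$. For $a=b$, use $\tilde\psi=e^{-b/4}\psi(0)M$ and $M'(s)\ge4b^2s\,\mathbb EY^2$ for $s\ge0$.

Finally, (4) gives

$$\frac{e^{as^2}\psi(s)}{\psi(0)}=\begin{cases}1-bs^2+O(b^2),&a=0,\\ 1+b^2s^2/6+O(b^3),&a=b.\end{cases}\tag{7}$$

As $\psi(0)\to1$ and $\langle s^2,\ell_2\rangle^2=1/180$, the asymptotic formula follows. □

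The test for $\mathcal Q$ is geometric. Any two normal lines to a family of concentric spheres, or of parallel planes, are coplanar. We express this fact by functionals that are bounded on $\mathcal L^2$.

**Proposition 5** *(i) Let $w_1\in C^1(J)$ be positive, even, of norm one, and not of the form $w_1(0)e^{\kappa s^2}$ with $\kappa\in\mathbb R$. Then some test for $\mathcal Q$ with $q=3$ separates $w_1^{\otimes3}$ with $\alpha,\beta>0$.*

*(ii) For $w_1=\psi$, there is such a test with $\alpha\ge cb^2$ and $\beta\ge cb^8$.*

**Proof** Take $y=(s,t,0)$ and $y'=(0,0,t')$ with $s,t,t'\in(0,\frac12)$. Let $Z$ be uniform in the ball $\{|z|\le R\}\subset\mathbb R^3$, with $R$ so small that $y+Z$ and $y'+Z$ stay in $J^3$. The averaged gradient

$$\nabla_yF=\mathbb E[F(y+Z)Z]\,/\,\mathbb EZ_1^2$$

is a bounded operator on $\mathcal L^2(J^3)$, and so is $\nabla_{y'}$. For an orthonormal basis $\xi_0,\xi_1$ of the plane $(y-y')^\perp$, put

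$$A_lF=\gamma\,(\xi_l\cdot\nabla_yF,\ \xi_l\cdot\nabla_{y'}F),\qquad l=0,1.$$

Here $\gamma>0$ depends only on $R$ and is chosen so that $\|A_0\|^2+\|A_1\|^2\le1$.

To see that this is a test, let $g=\rho(a|x|^2+v\cdot x)$, and let $\bar v\in\mathbb R^3$ be the part of $v$ in one selected block. Choose a unit vector $\xi$ orthogonal to $y-y'$ and to $2ay+\bar v$. It is then also orthogonal to $2ay'+\bar v$. With the other variables fixed, the reflection $z\mapsto z-2(\xi\cdot z)\xi$ preserves $g(y+z)$ and $g(y'+z)$, and changes the sign of $\xi\cdot z$. Hence $\xi\cdot\nabla_yg=\xi\cdot\nabla_{y'}g=0$.

So in each selected block, a nontrivial combination of $A_0$ and $A_1$ annihilates $g$. Regard the array $(A_Sg)_S$ as an element of $\mathbb R^2\otimes\dots\otimes\mathbb R^2\otimes\mathcal H$, where each factor $\mathbb R^2$ records the choice between $A_0$ and $A_1$ in one block, and $\mathcal H$ is the common target space. In each factor $\mathbb R^2$, the array is confined to a line. It is therefore an elementary tensor, and all $A_Sg$ are multiples of one vector.

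Let $w=w_1^{\otimes3}$. By the singular value decomposition, we can choose $\xi_0,\xi_1$ so that $A_0w\perp A_1w$ and $\alpha\ge\beta$. Evenness gives $\nabla_yw=(\zeta_1,\zeta_2,0)$ and $\nabla_{y'}w=(0,0,\zeta_3)$. Thus

$$\sqrt{\alpha\beta}=\gamma^2\frac{|\det(\nabla_yw,\nabla_{y'}w,y-y')|}{|y-y'|}=\gamma^2\frac{|\zeta_3(t\zeta_1-s\zeta_2)|}{|y-y'|}.\tag{8}$$

(i) Put $H=w_1'/w_1$. As $R\to0$,

$$\zeta_3(t\zeta_1-s\zeta_2)\to w(y)w(y')H(t')\big(tH(s)-sH(t)\big).$$

By assumption, $H(s)/s$ is not constant on $(0,\frac12)$. So the limit is nonzero for suitable $s,t,t'$, and (8) is positive for small $R$.

(ii) For small $b$, fix $s=t'=\frac14$ and $t=R=\frac18$. By (4),

$$w(x)=\psi(0)^3\Big(e^{-a_*|x|^2}+\delta\sum_{i=1}^3x_i^4+O(b^5)\Big).$$

In particular, $\nabla_yw=-2by+O(b^2)$ and $\nabla_{y'}w=-2by'+O(b^2)$. Since $y$ is not parallel to $y-y'$, both $\sqrt\alpha$ and $|\zeta_3|$ have the exact order $b$.

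The functional $F\mapsto(t,-s,0)\cdot\nabla_yF$ vanishes on functions of $|x|$, again by reflection. The $j$-th coordinate of $\nabla_y\sum_ix_i^4$ is $4y_j^3+4y_j\mathbb EZ_1^4/\mathbb EZ_1^2$. Therefore

$$t\zeta_1-s\zeta_2=4\psi(0)^3\delta\,st(s^2-t^2)+O(b^5),$$

which has the exact order $b^4$. By (8), so has $\sqrt\beta$. This proves (ii) for $b$ below some absolute constant $b_1>0$.

For every $b>0$, the function $\psi$ satisfies the assumptions of (i). Otherwise the entire function $M$ would equal $e^{\kappa z^2}$ for some real $\kappa$, contradicting $1<M(s)\le e^{b|s|}$ for all real $s\ne0$. By continuity, a choice of $y,y',R$ that makes (8) positive at one value of $b$ keeps it bounded away from zero in a neighborhood. Finitely many such neighborhoods cover $[b_1,B]$. As $\beta\le\alpha\le1$, we get $\alpha\ge\beta\ge c$ on this interval. □

The next theorem applies to all data, not only to the worst ones. It bounds the gain that any network below the critical size can bring.

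**Theorem 1** *Let $G$ be of type $p\in\{2,4,8\}$ and $\ln n\le cDL$. Then for every $f\in\mathcal L^2(X)$, the solution of (2) satisfies*

$$\|\phi-f-\operatorname{span}_nG\|^2\ge\|\phi-f\|^2-Ce^{-cD}\Delta^2\|f\|^2.$$

**Proof** By (3), it suffices to prove $\|\Pi_V\hat T\|^2\le Ce^{-cD}$ for every span $V$ of $n$ elements of $G$. For $d<6$, this holds with a large $C$. So let $d\ge6$.

Propositions 4 (with $\gamma=\frac12$) and 5 give a test with $q\le3$ that separates $\psi^{\otimes q}$ with $\alpha\ge c_0b^{p-2}$ and $\beta\ge c_0b^p$. Decrease $\beta$ to $c_1b^p$, where $c_1=c_0/(2B^2+B)$. Then

$$\beta/\alpha\le b^2/(2b^2+b)=e^{-L}\le\tfrac12.$$

Put $m=\lfloor d/6\rfloor$ and $k_0=m\beta/2\ge c_1D/24$, and assume $\ln n\le c_1DL/48$.

If $\nu$ has at most $d/2$ nonzero entries, then $\Psi_\nu$ contains $m$ blocks $\psi^{\otimes q}$. Proposition 3 and the Chernoff bound give, with $c_2=c_1/96$,

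$$\|\Pi_V\Psi_\nu\|^2\le e^{-k_0/4}+2e^{-k_0L/2}\le3e^{-c_2D}.$$

To combine these estimates, we pass to a power of $\hat T$. By Proposition 2(i), $z:=\sum_{j\ge1}r_j^{2l}\le e^b\theta^{2l}$ for integers $l\ge1$. As $\theta\le\min\{b,1-e^{-B}\}$, there is an $l$ depending only on $B$ for which $z\le\min\{c_2b^p/2,1/16\}$. Treating the multi-indices with more than $d/2$ nonzero entries separately, we get

$$\|\Pi_V\hat T^l\|^2\le\sum_\nu r_\nu^{2l}\|\Pi_V\Psi_\nu\|^2\le3e^{-c_2D}(1+z)^d+2^dz^{d/2}\le3e^{-c_2D/2}+2^{-d}.$$

For a unit vector $F\in V$, Jensen's inequality in the eigenbasis gives $\|\hat TF\|^{2l}\le\|\hat T^lF\|^2$. Taking adjoints, we obtain $\|\Pi_V\hat T\|^{2l}\le\|\Pi_V\hat T^l\|^2$. Since $d\ge D/B^8$, the claim follows. □

The obstruction is already present for the simplest data.

**Corollary 1** *For every $b>0$ there are $c_b>0$ and $d_b$ with the following property. If $d\ge d_b$, $0<|\lambda|\le1$, and $n\le e^{c_bd}$, then the solution of $\phi-\lambda T\phi=1$ satisfies*

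$$\|\phi-1-\operatorname{span}_n\mathcal Q\|\ge(1-e^{-c_bd})\,\|\phi-1\|.$$

**Proof** In this proof, constants depend on $b$. The function $w_1=T_11/\|T_11\|$ has the form given in Proposition 2(iii), with the density of $Y$ proportional to $e^{-bt^2}$. By the argument used for $\psi$, it satisfies the assumptions of Proposition 5(i).

Decrease $\beta$ so that $\beta\le\alpha/2$, and apply Proposition 3 with $m=\lfloor d/3\rfloor$ and $k_0=m\beta/2$. This gives $\|\Pi_VT1\|\le Ce^{-cd}\|T1\|$ for all spans $V$ of at most $e^{cd}$ elements of $\mathcal Q$.

The function $h=\phi-1$ satisfies $h=\lambda T1+\lambda Th$, where $\|\lambda T\|\le\tau_0^d$ and $\tau_0<1$. Hence $\|\lambda T1\|\le2\|h\|$ and $\|\Pi_Vh\|\le(2Ce^{-cd}+\tau_0^d)\|h\|$. □

## 5 Model Complexities of Surrogate Solutions

To match the lower bounds, we expand solutions in polynomials multiplied by a suitable Gaussian. Let $a=0$ for $p=2$ and $a=b$ for $p=4$. For $p=8$, let $a=a_*$ if $b\le1$, and $a=b$ otherwise. In all cases, Proposition 2 gives

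$$|e^{az^2}\psi(z)-\psi(0)|\le Cb^{p/2}\quad\text{for }|z|\le2.\tag{9}$$

Let $E_0,E_1,\dots$ be the basis of $\mathcal L^2(J)$ obtained by orthonormalizing the functions $s^je^{-as^2}$, and let $E_\nu=\bigotimes_iE_{\nu_i}$.

**Theorem 2** *Let $G$ be of type $p\in\{2,4,8\}$ and $0<\varepsilon<1$. Then*

$$n_\varepsilon(G)\le C^k\binom{d+k}k,\qquad\text{where }k=\lceil C(D+\ln(2/\varepsilon))\rceil.$$

**Proof** Let $U$ be entire with $|U|\le W$ on the disc $|z|\le2$. By Cauchy's estimates, its Taylor polynomial of degree $j-1$ approximates it on $J$ within $2W4^{-j}$. Thus $|\langle e^{-as^2}U,E_j\rangle|\le2W4^{-j}$.

Apply this to the function in (9), and to $\tau_0^{-1}\int_Je^{az^2-b(z-t)^2}w(t)\,dt$ with $w\in\mathcal L^2(J)$. Writing $\hat T_1=T_1/\tau_0$, we get for $j\ge1$

$$|\langle\psi,E_j\rangle|\le Cb^{p/2}4^{-j},\qquad|\langle\hat T_1w,E_j\rangle|\le C4^{-j}\|w\|.\tag{10}$$

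Let $0<\eta\le1$, so that $e^{\eta j}-1\le\eta e^j$ by convexity. For $u=t\psi+w$ with $w\perp\psi$, Proposition 2(i) and (10) give

$$\sum_{j\ge0}e^{\eta j}\langle\hat T_1u,E_j\rangle^2\le\|\hat T_1u\|^2+\eta\sum_{j\ge1}e^j\langle\hat T_1u,E_j\rangle^2\le t^2+\theta^2\|w\|^2+C\eta\,(b^pt^2+\|w\|^2).$$

Fix $\eta$, depending only on $B$, such that $\theta^2+C\eta\le1$. The right-hand side is then at most $(1+Cb^p)\|u\|^2$. Norms of Hilbert space operators multiply under tensor products, so for $u\in\mathcal L^2(X)$,

$$\sum_\nu e^{\eta|\nu|}\langle\hat Tu,E_\nu\rangle^2\le e^{CD}\|u\|^2.$$

By (3), the projection of $\phi-f$ onto $\operatorname{span}\{E_\nu\mid|\nu|\le k\}$ has error at most $3e^{(CD-\eta k)/2}\Delta\|f\|$. This is at most $\varepsilon\Delta\|f\|/2$ if the constant in the definition of $k$ is large enough.

The projection has norm at most $\Delta\|f\|$, and it is $e^{-a|x|^2}$ times a polynomial of degree at most $k$. For $p=4,8$, Proposition 1(i) shows that $\binom{d+k}k$ units suffice. For $p=2$, Proposition 1(ii) shows that $\lceil36\cdot32^{2k}\varepsilon^{-2}\binom{d+k}k\rceil$ units suffice, and $\varepsilon^{-2}\le e^{2k}$. □

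Together, the two theorems give the exact order of $\ln n_\varepsilon$ and the thresholds for polynomial size.

**Corollary 2** *Let $0<\varepsilon<1$ and let the dictionaries be of type $p\in\{2,4,8\}$.*

*(i) There is $D_0=D_0(B,\varepsilon)$ such that whenever $db^p\ge D_0$,*

$$c\,db^p\ln(2+1/b)\le\ln n_\varepsilon(G)\le C\,db^p\ln(2+1/b).$$

*(ii) For a sequence of widths $b=b_d\le B$, the model complexity is bounded by a polynomial in $d$ if and only if $b_d=O(d^{-1/p})$.*

**Proof** (i) For the lower bound, apply Theorem 1 to $f=\Psi$, with $D_0$ so large that $1-Ce^{-cD_0}>\varepsilon^2$. For large $D_0$, the number $k$ in Theorem 2 satisfies $D\le k\le CD$. The upper bound then follows from

$$\ln\tbinom{d+k}k\le k\big(1+\ln(1+d/k)\big)\le k(1+pL).$$

(ii) If $D$ is bounded, then so is $k$ in Theorem 2. If $D\to\infty$ along a subsequence, then $DL/\ln d\to\infty$ along it, because $\ln d\le\ln D+pL$. Now apply (i). □

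For the two kinds of units considered in [2], the leading constants can also be determined.

**Theorem 3** *Fix $0<\varepsilon<1$, and let $b\to0$ and $db^p\to\infty$. Then*

$$\ln n_\varepsilon(G)\sim\frac{db^2}{90}\ln\frac1b\quad\text{for type }p=2,\qquad\ln n_\varepsilon(G)\sim\frac{db^4}{1620}\ln\frac1b\quad\text{for type }p=4.$$

**Proof** Both expressions equal $N:=p\,\omega_pD\ln(1/b)$. Fix $0<\gamma<1$.

For the lower bound, apply Proposition 3 to $h=\Psi$ with the test of Proposition 4, $m=d$, and $k_0=(1-\gamma)d\beta$. Since $d\beta\to\infty$, the binomial probability tends to zero. Also $k_0\ln(\alpha/\beta)\sim(1-\gamma)^2N$. Hence $\|\Pi_V\Psi\|\to0$ uniformly over spans $V$ of at most $\exp((1-\gamma)^3N)$ units. Taking $f=\Psi$ shows that eventually $\ln n_\varepsilon(G)\ge(1-\gamma)^3N$.

For the upper bound, regard the numbers $\langle\Psi,E_\nu\rangle^2$ as the distribution of a random multi-index $\nu$. Its entries are independent. By (7),

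$$\Pr\{\nu_i\ne0\}=\|\psi-\operatorname{span}\{e^{-as^2}\}\|^2\sim\omega_pb^p.$$

By (10), $\mathbb E\nu_i\le\mathbb E\nu_i^2\le c_3b^p$.

Let $\Gamma$ consist of the multi-indices with at most $m=\lceil(1+\gamma)\omega_pD\rceil$ nonzero entries and with $|\nu|\le k=\lceil2c_3D\rceil$. By Chebyshev's inequality, $\Pr\{\nu\in\Gamma\}\to1$. So the distance of $\Psi$ from $\operatorname{span}\{E_\nu\mid\nu\in\Gamma\}$ tends to zero. By (3) and $r_1\le b$, the function $\phi-f$ is within $3b\Delta\|f\|$ of $\langle u,\Psi\rangle\Psi$. Its distance from this span is therefore $o(1)\Delta\|f\|$, uniformly in $f$.

The set $\Gamma$ is downward closed. There are at most $(ed/m)^m$ possible supports, and each carries at most $2^k$ elements of $\Gamma$. Thus $\ln|\Gamma|\le(1+\gamma+o(1))N$. By Proposition 1, $|\Gamma|e^{O(D)}$ units suffice, and $D=o(N)$. Finally, let $\gamma\to0$. □

For example, let $b=d^{-1/4}$. Polynomially many Gaussians of width $b$ then achieve any fixed relative accuracy. With any sigmoidal, the number of perceptrons needed is $\exp\big((\frac1{360}+o(1))\sqrt d\ln d\big)$.

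## 6 Discussion

On the unit cube with fixed $b$, the factor $|\lambda|$ in (1) cannot be replaced by the true size $|\lambda|\|T\|$ of the correction $\phi-f$. By Corollary 2, this remains impossible if one allows any polynomial factor in $d$, any positive power of $1/n$, and arbitrary ridge and radial units.

A cube of side $s$ is reduced to the unit cube by replacing $b$ with $bs^2$. So for a fixed kernel and bounded sides, networks of polynomial size achieve a fixed relative accuracy exactly when $s=O(d^{-1/4})$ for perceptrons, $s=O(d^{-1/8})$ for kernel units, and $s=O(d^{-1/16})$ for Gaussians with free widths. The last threshold is attained with one common width, namely $a_*\approx b-b^2/6$ on the unit cube. Thus for small $b$, the kernel of the equation is not the best Gaussian unit for its solutions.

The difficulty lies in the form of the units. The eigenfunctions with $r_\nu>\varepsilon/3$ span a linear space that gives relative accuracy $\varepsilon$, by (3). By Proposition 2(i), each such $\nu$ has at most $\ln(3/\varepsilon)/\ln(1/\theta)$ nonzero entries, each taking at most $3e^B/\varepsilon$ values. For fixed $b$ and $\varepsilon$, this space has polynomial dimension, while all networks considered here need exponential size.

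Our results concern errors relative to the initial error for $\mathcal L^2$-data, and they do not contradict the absolute bounds in [2]. The constants in the exponents are small, so the statements are asymptotic in nature. The upper bounds count units and place no bound on weights. The leading constant for type 8 and the case of unbounded $b$ remain open.
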